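# Whole particles are an optimal quantum memory for basis-independent tests in large dimension

Claude

*Autonomous unpublished manuscript*

A test that receives copies of a quantum state one at a time may keep any encoding of them in its quantum register. We prove that, for questions independent of the one-particle basis, no encoding beats storing whole particles once the dimension is large. Fix the number $k$ of particles per copy and the number of copies, and let the number $n$ of orbitals grow. After averaging over the basis, every adaptive test with a coherent register of $o(n^{j+1})$ levels is reproduced, with vanishing error and no extra copy, by a test that stores at most $j$ particles and an ancilla of size independent of $n$. Bounded copy costs are therefore step functions of the memory, and the limiting tests are described by a semidefinite program. We find the exact limiting error probabilities for distinguishing a Slater determinant from one that has lost a particle. For fixed $k\ge2$, fixed infidelity threshold at most $1/2$ and large $n$, testing for a determinant with $n^j$ levels, $1\le j\le k$, takes $\Theta(k(k-j+2)/j)$ copies, with constants independent of $k$ and $j$. The lower bound allows arbitrary encodings, coherence across all copies and errors on both sides. In the same regime, product testing on $k$ sites takes $\Theta(k/j)$ copies.

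## I. INTRODUCTION

Purity, entanglement and mean-field form do not depend on the basis in which a state is written. With unlimited quantum memory, Schur–Weyl duality reduces the design of an optimal test for such a property to a problem about permutations. This reduction ignores memory. A test with a small register can hold fragments of many particles, encode them using earlier outcomes, and keep them coherent throughout the experiment. A lower bound must cover all these strategies.

Chen [1] showed that testing for a Slater determinant, at fixed particle number and at a cost independent of the number $n$ of orbitals, takes the memory of one particle. Chen also found the best test among those that store $j$ particles of one copy, clear the register after the next copy, and never reject a determinant. Whether a register of the same size could be put to better use was not settled. The trade-off between memory and copies for fermionic tests is asked for in Refs. [2, 3].

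We give a reduction to permutations that respects memory. It applies to every basis-independent task, for fermions, bosons or distinguishable particles, when the numbers of particles and copies are fixed and $n\to\infty$. A register with $r=o(n^{j+1})$ levels can then be replaced by $j$ particles and a controller of bounded size. Whenever the cost $T_j$ with $j$ stored particles is finite, the optimal number of copies obeys

$$
T(n,r)=T_j\qquad\text{for}\quad Cn^j\le r\le n^{j+1}/C, \tag{1}
$$

with $C$ independent of $n$. Across each such plateau the register gains $\log_2 n-O(1)$ qubits and saves no copy.

The proof turns "the register holds particle $i$" into an observable. In the limit, these observables commute with one another and with the final decision, and the size of the register bounds how many equal one. A simulator can therefore measure them and throw away every particle that is not held.

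For determinants the reduced problem can be solved. Until Pauli blocking fails, a new copy changes the Young diagram of the memory in only one way, so the test learns little from anything else. This shows that Chen's cost is optimal, up to a factor depending only on the infidelity threshold, among all tests with the same register size. For one natural alternative it gives the exact error probabilities.

The case $j=0$ for purity is known with sharp finite-size rates [1, 4, 5]. Hierarchies in the number of copies measured jointly appear in Refs. [6, 7]. The closest earlier work on persistent memory is Ref. [8], which finds memory thresholds for local-unitary invariants and for testing local-unitary equivalence with a constant number of copies. A threshold says whether the cost is bounded. The new statement here is the copy-for-copy simulation, which determines the cost itself.

Our argument gives no explicit rate in $n$ and does not determine the cost at fixed filling. Table I lists the results. They are stated in Sec. II and proved in Secs. III–V and the appendices.

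**TABLE I.** Results and earlier work. Our results hold at fixed $k$ as $n\to\infty$. The last two rows assume $k\ge2$, $1\le j\le k$ and a fixed threshold $\varepsilon\le1/2$.

| Task | Result for a coherent register | Earlier results |
|---|---|---|
| Any basis-independent task, fixed number of copies | $o(n^{j+1})$ levels are simulated by $j$ particles (Theorem 1) | Thresholds for bounded cost [1, 8] |
| Determinant against one lost particle | Exact limiting errors on every plateau (Theorem 2) | Prescribed encoding, cleared register, perfect completeness [1] |
| Determinant testing, $n^j$ levels | $\Theta(k(k-j+2)/j)$ copies (Theorem 3) | Same order under the three restrictions above [1] |
| Product testing on $k$ sites, $n^j$ levels | $\Theta(k/j)$ copies (Theorem 3) | A full stored copy [9]; two sites [1] |

## II. SETTING AND RESULTS

### A. Copies, registers and tasks

A copy is a state $\rho$ on $(\mathbb C^n)^{\otimes k}$. Fermionic states are those supported on $\bigwedge^k\mathbb C^n$, and a test defined on a subspace is extended arbitrarily to the whole space. The $T$ copies contain $N=kT$ particles, numbered in order of arrival. A permutation $\pi\in S_N$ also denotes the operator that permutes them.

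We use the coherent register of Ref. [1]. At step $t$ an instrument acts on the register and copy $t$, leaving a register with at most $r$ levels and a classical outcome. The instrument may depend on all earlier outcomes, and the decision is a function of the full record. The test accepts with probability $\operatorname{Tr}M\rho^{\otimes T}$ for an effect $M$. Its basis average is

$$
\overline M=\int U^{\otimes N}M\,U^{\dagger\otimes N}\,dU .
$$

A *basis-independent task* specifies, for each $n$, a set of states to accept and a set to reject. Both sets are invariant under conjugation by $U^{\otimes k}$, and a state stays in its set under the embedding $\mathbb C^n\subset\mathbb C^{n+1}$. Invariance under independent local unitaries is a special case. We write $T(n,r)$ for the least number of copies that solves the task with error at most $1/3$ on each side.

For fermions, the infidelity is $e=1-\max_\phi\langle\phi|\rho|\phi\rangle$, where $\phi$ ranges over Slater determinants. The one-body matrix $\gamma$ has trace $k$. Projecting a determinant onto a subspace of orbitals gives a multiple of a determinant, so $e$ is unchanged by the embedding.

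### B. Exchange tests

An *exchange test with $j$ particles* keeps a classical record, $m\le j$ particles and a finite-dimensional controller $\mathcal C$. When a copy arrives, it applies an instrument whose Kraus operators lie in

$$
\operatorname{End}(\mathcal C)\otimes\mathbb C[S_{m+k}]
$$

and satisfy the completeness relation in this algebra. It then discards a set of particles determined by the record, keeping at most $j$.

This description does not involve $n$. One exchange test runs in every dimension, commutes with every change of basis, and uses at most $n^j\dim\mathcal C$ levels. For a given task, $T_j$ is the least number of copies with which a single such test solves the task for all $n$.

### C. Results

**Theorem 1 (Whole particles).** Fix $k,T\ge1$ and $j\ge0$. Let $M_n$ be the acceptance effects of $T$-copy tests with coherent registers of $r_n$ levels, along a sequence $n\to\infty$ with $r_n/n^{j+1}\to0$. There is a $T$-copy exchange test with $j$ particles and $\dim\mathcal C\le2T^NN!$ whose acceptance effect $M_\infty$ satisfies

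$$
\|\overline{M_n}-M_\infty\|\to0
$$

in operator norm along a subsequence.

**Corollary 1 (Plateaus).** Fix a basis-independent task and $j\ge0$. If $T_j<\infty$, there is a constant $C$ such that $T(n,r)\ge T_j$ for $r\le n^{j+1}/C$ and $T(n,r)\le T_j$ for $r\ge Cn^j$. If $T_j=\infty$, then $T(n,r)\to\infty$ whenever $r/n^{j+1}\to0$.

**Corollary 2 (Semidefinite description).** For fixed $k,T,j$, the acceptance effects of exchange tests are a linear image of the feasible set of a semidefinite program independent of $n$. For two fixed states presented in an unknown basis, this program gives the limit of the best distinguishing advantage when $r/n^j\to\infty$ and $r/n^{j+1}\to0$.

At finite $n$, by contrast, a bound on memory leads to a constrained separability problem [10].

The *one-hole state* is the maximally mixed state of $k$ fermions in $k+1$ orbitals. It is what remains when a determinant of $k+1$ particles loses one. For $m=uk+s$ with $0\le s<k$, put

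$$
\sigma_m=\frac{(u+k+2)(u+k+1-s)}{(k+1)(u+1)(u+k+2-s)}. \tag{2}
$$

For $m\le k$ this equals $1-m/[(k+1)(k-m+2)]$.

**Theorem 2 (Exact errors).** Fix $k,T\ge1$, $j\ge0$ and $0\le\alpha<1$. Consider $T$-copy tests with a coherent $r$-level register that reject each determinant with probability at most $\alpha$. Let $n\to\infty$ with $n^j\le r=o(n^{j+1})$. The least achievable probability of accepting a one-hole state, in the worst orbital basis, converges to

$$
(1-\alpha)\prod_{t=1}^{T-1}\sigma_{\min(j,kt)} . \tag{3}
$$

**Theorem 3 (Register laws beyond one particle).** Fix $k\ge2$ and $0<\varepsilon\le1/2$. There is $n_0(k,\varepsilon)$ such that the following holds for all $n\ge n_0$ and $r\ge n$, with $j=\min\{k,\lfloor\log_nr\rfloor\}$.

(i) Deciding $e=0$ against $e\ge\varepsilon$ has cost

$$
\frac1{12}\,\frac{k(k-j+2)}{j}\le T(n,r)\le\frac8\varepsilon\,\frac{k(k-j+2)}{j}. \tag{4}
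$$

The lower bound holds even if all alternatives are pure.

(ii) Distinguishing pure product states on $k$ sites from pure states of product fidelity at most $1-\varepsilon$ has cost between $k/(18j)$ and $O(k/(j\varepsilon))$, with an absolute implied constant.

The upper bounds in Theorem 3 come from Refs. [1, 9].

## III. FROM LEVELS TO PARTICLES

### A. The purified run

We may assume that each instrument has finitely many outcomes, each with one Kraus operator. Recording the Kraus index costs no quantum memory. The pair $(M,I)$ is then an integral, over the first outcome, of a function with values in a finite-dimensional space. By Carathéodory's theorem it is a finite nonnegative combination of values of that function. Repeat this in each selected continuation.

Feed each input $\mathsf A_l$ with half of a maximally entangled state $\Phi$, whose other half is a reference $\mathsf R_l$. Dilate step $t$ to a unitary that writes its outcome twice, once into the record and once into a system $\mathsf E_t$ that is never touched again. Let $\psi$ be the initial vector, including all blank ancillas.

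We work in the Heisenberg picture. The first $t$ unitaries factor the total space as

$$
\mathsf S_t\otimes\mathsf E_1\otimes\cdots\otimes\mathsf E_t\otimes\mathsf R,\qquad \mathsf S_{t-1}=\mathsf S_t\otimes\mathsf E_t .
$$

Here $\mathsf R=\mathsf R_1\otimes\cdots\otimes\mathsf R_N$, and $\mathsf S_t$ contains the register, the record, the unread inputs and the blanks. Only three facts about the test will be used.

- **(F1)** The acceptance projector $\Pi$ acts on $\mathsf S_T$.
- **(F2)** For $l>kt$, the input $\mathsf A_l$ is a tensor factor of $\mathsf S_t$.
- **(F3)** The reduction of $\psi$ to $\mathsf S_t\otimes\mathsf R$ is a mixture of vectors of Schmidt rank at most $rn^{N-kt}$.

For (F3), condition on the record. The register and the unread inputs are then the only systems entangled with $\mathsf R$.

Let $R(\pi)$ permute the references, and put

$$
c_\pi=\langle\psi|\Pi R(\pi)|\psi\rangle=n^{-N}\operatorname{Tr}(\overline M\pi^{-1}).
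$$

By Schur–Weyl duality $\overline M$ is a linear combination of permutations. Substituting this expansion gives $\sum_\pi c_\pi\pi=\overline M\sum_\pi n^{\operatorname{cyc}(\pi)-N}\pi$, where $\operatorname{cyc}$ counts cycles. Hence

$$
\Big\|\overline M-\sum_\pi c_\pi\pi\Big\|\le\prod_{i<N}(1+i/n)-1\longrightarrow0. \tag{5}
$$

This is the approximate orthogonality of permutations [11].

### B. Which particles the register holds

Fix a nonprincipal ultrafilter on the sequence of tests and pass to the ultraproduct Hilbert space $\mathcal H$ [12]. Its vectors are bounded sequences of vectors, with inner products given by limits along the ultrafilter. Bounded sequences of operators act on it, respecting products and adjoints. From now on $\psi$, $\Pi$, $R(\pi)$ and $c_\pi$ denote these limits.

Say that a vector *holds* a set $I\subset\{1,\dots,N\}$ at time $t$ if it has the form

$$
W(\Phi_I\otimes\xi). \tag{6}
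$$

Here $\Phi_I$ maximally entangles each $\mathsf R_i$, $i\in I$, with a new $n$-level system $\mathsf B_i$. The bounded sequence $\xi$ lives on an arbitrary auxiliary space $\mathsf X$, the other references and $\mathsf E_1,\dots,\mathsf E_t$. The bounded sequence $W$ maps $\mathsf B_I\otimes\mathsf X$ to $\mathsf S_t$.

For $1\le t<T$, let $P_i^t$ project onto the closed span of the vectors that hold $\{i\}$ at time $t$. Let $P_i^0$ be the identity and $P_i^T=0$. Write $\Phi_{li}$ for the projector onto the maximally entangled state of $\mathsf A_l\mathsf R_i$.

**Proposition 1 (Stored particles are classical).**

(i) The $P_i^t$ commute with one another and with $\Pi$, decrease with $t$, and obey $R(\pi)P_i^tR(\pi)^\dagger=P_{\pi(i)}^t$.

(ii) If $l>kt$, then $P_l^t\psi=\psi$, and $\Phi_{ll}$ commutes with every $P_i^s$ with $s\le t$.

(iii) If $|I|>N-kt+j$, then $\prod_{i\in I}P_i^t$ annihilates every $R(\pi)\psi$.

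Appendix A proves this. The register size enters only in part (iii).

### C. The simulating test

Take as controller the smallest subspace $\mathcal C\subset\mathcal H$ that contains $\psi$ and is invariant under $\Pi$, all $P_i^t$ and all $R(\pi)$. The commuting projectors have at most $2T^N$ joint eigenspaces, which the $R(\pi)$ permute. Thus $\dim\mathcal C\le2T^NN!$.

Let the actual input particles have any state space $D$. On $\mathcal C\otimes D^{\otimes N}$ define, for a set $\Lambda$ of indices,

$$
\Sigma(\Lambda)=\sum_{g\in S(\Lambda)}R(g)\otimes g,
$$

where $S(\Lambda)$ is the group of permutations of $\Lambda$. Symmetrizing a purification in this way is familiar from path recording for random unitaries [13].

The controller starts in $\psi$. Suppose that $m$ particles have been kept when copy $t$ arrives, and let $\Lambda$ index the $m+k$ particles now present. The simulator does the following.

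1. Apply $J=[m!\,(m+k)!]^{-1/2}\,\Sigma(\Lambda)$.
2. Measure $P_i^t$ on the controller for each $i\in\Lambda$.
3. Keep particle $i$ exactly when its outcome is one.

After step $T$ it measures $\Pi$.

Appendix B shows that $J$ acts isometrically on the states that occur and extends to an allowed instrument. It also shows that more than $j$ particles are never kept, and that the acceptance effect is exactly $M_\infty=\sum_\pi c_\pi\pi$. The finitely many coefficients $c_\pi$ are limits along a common subsequence, so Eq. (5) proves Theorem 1.

### D. Plateaus

An exchange test attaining $T_j$ uses at most $n^j\dim\mathcal C$ levels, which gives the upper bound in Corollary 1.

If either lower bound failed, some fixed $T<T_j$ would suffice along a sequence with $r_n/n^{j+1}\to0$. The averaged effects would also solve the task. Theorem 1 gives an exchange test whose acceptance probability on each fixed input is a limit of theirs. That test solves the task for all $n$ with $T$ copies, a contradiction.

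Appendix C proves Corollary 2.

## IV. OPTIMALITY OF PAULI BLOCKING

### A. A bound for every exchange test

Let $\rho$ be a $k$-fermion state and let $D$ be the support of its one-body matrix. An exchange test never moves a particle out of $D$. By Schur–Weyl duality and the Pieri rule [14], $m$ stored particles and a fresh copy span

$$
D^{\otimes m}\otimes{\textstyle\bigwedge^k}D=\bigoplus_{\lambda\vdash m}\ \bigoplus_{\nu}\,[\lambda]\otimes\mathcal S_\nu(D). \tag{7}
$$

Here $[\lambda]$ and $\mathcal S_\nu(D)$ are irreducible representations of $S_m$ and $U(D)$. The diagram $\nu$ adds $k$ boxes to $\lambda$, at most one in each row.

Let $K$ project onto the diagrams $\nu$ with at most $k$ rows. If $\lambda$ has at most $k$ rows, exactly one such diagram occurs, namely $\lambda+1^k$. Otherwise none occurs. For antisymmetric stored particles and $m\le k$, $K$ is the Pauli-blocking projector of Ref. [1].

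**Proposition 2 (Acceptance bound).** Let $\kappa_m\ge0$ be numbers such that $\operatorname{Tr}_{\rm copy}(\rho K)\ge\kappa_m$ on every memory diagram with at most $m$ boxes and at most $k$ rows. For every $T$-copy exchange test with $j$ particles and every determinant $\phi$,

$$
\Pr(\text{accept}\mid\rho)\ge\Pr(\text{accept}\mid\phi)\prod_{t=1}^{T-1}\kappa_{\min(j,kt)}. \tag{8}
$$

*Proof.* All determinants have the same acceptance probability, so take $\phi$ with occupied subspace $L\subset D$.

For each record of length $t$ we define a positive $U(D)$-invariant operator $H_t$ on the memory. Start with $H_T$ equal to one or zero according to the decision. Given the operators $H_t^y$ for the outcomes $y$ of step $t$, with Kraus operators $L_y$, set

$$
G=\sum_yL_y^\dagger(H_t^y\otimes I)L_y ,
$$

compressed to antisymmetric fresh copies. This operator is invariant, so it commutes with $K$.

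Distinct $\lambda$ give distinct $\lambda+1^k$. By Schur's lemma, $G$ therefore acts on the range of $K$ through positive matrices $h_\lambda$ on $\mathcal C\otimes[\lambda]$. Define $H_{t-1}=\bigoplus_\lambda h_\lambda\otimes I_{\mathcal S_\lambda(D)}$, with $h_\lambda=0$ for diagrams of more than $k$ rows. Then $H_{t-1}\otimes I$ commutes with $K$, and

$$
G\ge KGK=(H_{t-1}^{1/2}\otimes I)\,K\,(H_{t-1}^{1/2}\otimes I). \tag{9}
$$

On input $\phi$ all particles lie in the $k$-dimensional space $L$, where $K$ acts as the identity. Backward induction shows that $H_t$, restricted to particles in $L$, is the effect of eventual acceptance. Hence $H_0=\Pr(\text{accept}\mid\phi)$.

On input $\rho$, Eq. (9) gives $\operatorname{Tr}_{\rm copy}(\rho G)\ge\kappa_{\min(j,k(t-1))}H_{t-1}$. At $t=1$ nothing is stored and the factor can be taken to be one. A second backward induction gives Eq. (8). ∎

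### B. One lost particle

For the one-hole state, $\dim D=k+1$ and $\rho$ is $U(D)$-invariant. Thus $\operatorname{Tr}_{\rm copy}(\rho K)$ is a scalar on each diagram $\lambda$ with at most $k$ rows. Weyl's dimension formula gives its value,

$$
\frac{\dim\mathcal S_{\lambda+1^k}(D)}{(k+1)\dim\mathcal S_\lambda(D)}=\frac1{k+1}\prod_{a=1}^k\Big(1+\frac1{\lambda_a+k+1-a}\Big). \tag{10}
$$

Call a diagram *balanced* if its $k$ row lengths differ by at most one. The balanced diagram is majorized by every other diagram of the same size with at most $k$ rows. Adding the decreasing sequence $k+1-a$ preserves majorization, and $\ln(1+1/x)$ is convex and decreasing. Among diagrams with at most $m$ boxes, Eq. (10) is therefore least for the balanced one with $m$ boxes. There the product telescopes to $\sigma_m$.

Proposition 2 now bounds the miss probability of every exchange test from below by Eq. (3). Applying Theorem 1 to subsequences transfers this bound to the lower limit for arbitrary registers.

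To attain it, keep the memory in the balanced diagram with $\min(j,kt)$ boxes after copy $t$. Measure $K$ when each copy arrives, and reject if the measurement fails. After a success the diagram is again balanced and contains the next desired one. An instrument in the group algebra resets its symmetric-group factor to a standard tableau whose first entries fill the desired diagram. Keep those particles and discard the others.

This test uses at most $n^j$ levels and accepts every determinant. It accepts a one-hole state with probability $\prod_t\sigma_{\min(j,kt)}$. Rejecting independently with probability $\alpha$ gives Eq. (3) and proves Theorem 2.

### C. Worst-case inputs

Suppose $m\le k$. On the space in Eq. (7), consider

$$
X=m-\sum_{i\text{ stored}}\ \sum_{l\text{ fresh}}(i\,l).
$$

The sum of all transpositions acts on a diagram as its total content $\operatorname{ct}$, the sum over boxes of column index minus row index [14]. Consequently $X$ has eigenvalue $\operatorname{ct}(\lambda+1^k)-\operatorname{ct}(\nu)$.

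If $\nu\ne\lambda+1^k$, the added boxes miss some of the first $k$ rows and occupy equally many rows below them. A missed row $a$ is a nonempty row of $\lambda$, so the missed box has content $\lambda_a+1-a\ge2-m$. Each box below row $k$ has content at most $-k$. It follows that

$$
I-K\le\frac{X}{k-m+2},\qquad \operatorname{Tr}_{\rm copy}(\rho X)=\sum_{i=1}^m(I-\gamma)_i . \tag{11}
$$

Put $d=\lfloor k/2\rfloor+1$ and take the pure state

$$
d^{-1/2}\sum_{i=1}^d a_{2i-1}a_{2i}\,|1\,2\cdots k+2\rangle ,
$$

where $a_i$ annihilates orbital $i$. Its two holes have $d$ equal Slater coefficients, so its largest squared overlap with a determinant is $1/d$ and $e\ge1/2$. Its nonzero occupations are at least $1-1/d\ge1-2/(k+1)$.

For an exchange test with $j'\le k$ particles, Eqs. (8) and (11) give

$$
\Pr(\text{accept}\mid\rho)\ge\Big[1-\frac{2j'(T-1)}{(k+1)(k-j'+2)}\Big]\Pr(\text{accept}\mid\phi).
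$$

Errors of at most $1/3$ require the bracket to be at most $1/2$. Therefore $T_{j'}\ge(k+1)(k-j'+2)/(4j')$.

If $j<k$ in Theorem 3, then $r<n^{j+1}$. For large $n$, Corollary 1 with $j'=j+1$ gives

$$
T(n,r)\ge\frac{(k+1)(k-j+1)}{4(j+1)}\ge\frac{k(k-j+2)}{12j}.
$$

For $j=k$ the claimed lower bound is below one.

For the upper bound, Theorem 2 of Ref. [1] supplies a perfectly complete two-copy test with $\binom nj\le r$ levels. It rejects every input with probability at least $je/[3k(k-j+2)]$. With $x=k(k-j+2)/(j\varepsilon)\ge4$, repeating it takes $2\lceil3x\ln3\rceil\le8x$ copies. This proves Theorem 3(i).

## V. PRODUCT STATES

Parallel swap tests on all $k$ sites accept every pure product state. They reject a pure state of product fidelity at most $1-\varepsilon$ with probability $\Omega(\varepsilon)$ [9]. Since the swap tests commute, running them on a uniformly random set of $j$ sites retains at least a fraction $j/k$ of this probability. This gives the upper bound in Theorem 3(ii).

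For the lower bound, place site $i$ in a two-dimensional subspace $D_i$, with these subspaces mutually orthogonal. Fix a product state. Alternative $s$, for $1\le s\le\lfloor k/2\rfloor$, replaces sites $2s-1$ and $2s$ by a Bell pair and has product fidelity $1/2$.

Run an exchange test with $j'$ particles. All these inputs are invariant under separate phase rotations of the $D_i$. Counting the stored particles in each $D_i$ after every step therefore leaves the test's statistics unchanged.

Consider the branches on which no particle of pair $s$ is ever stored. On these branches a step is unaffected by applying $U(D_{2s-1})\times U(D_{2s})$ to the arriving copy. Averaging over this group makes the product state and alternative $s$ identical. Their acceptance probabilities thus differ by at most the probability, on the product input, that a particle of pair $s$ is stored at some time.

These probabilities sum to at most $(T-1)j'$, so $(T_{j'}-1)j'\ge\lfloor k/2\rfloor/3\ge k/9$. Corollary 1 with $j'=j+1$ completes the proof for $j<k$. For $j=k$ the lower bound is below one.

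## VI. DISCUSSION

At fixed particle and copy numbers and in large dimension, a bound on the register becomes a rule about timing: all but $j$ particles must leave before the next copy arrives. Arbitrary encodings and adaptive choices of basis give no further advantage. Lower bounds for all registers can then be proved in the algebra of permutations, as in Secs. IV and V.

Three questions remain open. The ultraproduct gives no value for $n_0$, and we do not know whether Eq. (4) holds when $n$ is polynomial in $k$. Our lower bound does not capture the factor $1/\varepsilon$ in the upper bound. Finally, the bounds of Sec. IV hold for exchange tests at every filling, but Theorem 1 does not cover fixed filling. In that regime the classical record can carry useful information about the orbitals.

## Appendix A: Commuting projectors

Let $1\le t<T$. For $I=\{i\}$, write Eq. (6) as $Z\xi$, where $Z=W(\Phi_{\{i\}}\otimes\,\cdot\,)$ maps $\mathsf X$ to $\mathsf S_t\otimes\mathsf R_i$. Call $ZZ^\dagger$ a *probe* for $(i,t)$.

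A bounded Hilbert-space operator $Z$ and the operator $ZZ^\dagger$ have the same closure of range. Thus $P_i^t$ projects onto the closed span of the ranges of its probes. A self-adjoint operator that commutes with all these probes commutes with $P_i^t$.

**Lemma A1 (Adding a particle).** *If $\eta$ holds $I$ at time $t$ and $Z'Z'^\dagger$ is a probe for $(i,t)$ with $i\notin I$, then $Z'Z'^\dagger\eta$ holds $I\cup\{i\}$. A vector that holds a set holds each of its subsets.*

*Proof.* For $\eta=W(\Phi_I\otimes\xi)$,

$$
Z'Z'^\dagger\eta=W'\big[\Phi_{\{i\}}\otimes Z'^\dagger W(\Phi_I\otimes\xi)\big].
$$

The map $Z'^\dagger$ consumes the old system $\mathsf R_i$, and $\Phi_{\{i\}}$ supplies a new one. Count the old system as part of $\mathsf X$. Then $W'Z'^\dagger W$ is a bounded map from $\mathsf B_{I\cup\{i\}}\otimes\mathsf X$ to $\mathsf S_t$, as Eq. (6) requires. To pass to a subset, move the unwanted pairs into $\xi$ and their systems $\mathsf B_i$ into $\mathsf X$. ∎

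**Lemma A2 (Commutation).** *Parts (i) and (ii) of Proposition 1 hold.*

*Proof.* Covariance is immediate from the definition. A bounded operator on $\mathsf S_t$ can be absorbed into $W$. By (F1), $\Pi$ therefore preserves the range of $P_i^t$ and commutes with it.

For $s\le t$, a probe for $(i,t)$ is also a probe for $(i,s)$: move $\mathsf E_{s+1},\dots,\mathsf E_t$ into $\mathsf X$. Hence $P_i^t\le P_i^s$.

For $i'\ne i$ and $s\le t$, Lemma A1 shows that each probe for $(i',t)$ preserves the range of $P_i^s$. Being self-adjoint, it commutes with $P_i^s$. It follows that $P_{i'}^t$ commutes with $P_i^s$.

If $l>kt$, then (F2) makes $\Phi_{ll}$ a probe for $(l,t)$. For $s\le t$ it thus lies below $P_l^s$ and commutes with $P_i^s$ for $i\ne l$. Since $\Phi_{ll}\psi=\psi$, also $P_l^t\psi=\psi$. The statements at times $0$ and $T$ are trivial. ∎

**Lemma A3 (Capacity).** *Part (iii) of Proposition 1 holds.*

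*Proof.* Put $P_I=\prod_{i\in I}P_i^t$. For $i\notin I$, the range of $P_IP_i^t$ is the closed span of the vectors $P_IC\eta=CP_I\eta$, where $C$ is a probe for $(i,t)$. By induction and Lemma A1, the range of $P_I$ lies in the closed span of the vectors that hold $I$.

A state of Schmidt number at most $q$ has fidelity at most $q/d$ with a maximally entangled state of local dimension $d$ [15]. Local maps and partial traces do not increase Schmidt number. Fact (F3) therefore gives, at each finite $n$,

$$
|\langle\psi|W(\Phi_I\otimes\xi)\rangle|^2\le\|W\|^2\|\xi\|^2\,\frac{r_n\,n^{N-kt}}{n^{|I|}} .
$$

For $|I|\ge N-kt+j+1$ this tends to zero, so $P_I\psi=0$. Covariance gives $P_IR(\pi)\psi=0$. ∎

## Appendix B: Correctness of the simulator

Let $\Psi_t=\Sigma(\{1,\dots,kt\})|\psi\rangle$, regarded as a map from $D^{\otimes N}$ to $\mathcal C\otimes D^{\otimes N}$. Discarded particles stay in the formulas but are never acted on again.

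On a branch of the simulator, let $m_t$ be the number of particles kept after step $t$, so that $m_0=m_T=0$. Let $\tau_i$ be the step at which particle $i$ is discarded. Define the projector

$$
F_t=\prod_{\tau_i\le t}\big(P_i^{\tau_i-1}-P_i^{\tau_i}\big)\prod_{\tau_i>t}P_i^t .
$$

It depends only on the first $t$ steps of the branch.

**Lemma B1 (Branch operators).** *After $t$ steps the branch operator is $w_tF_t\Psi_t$, where*

$$
w_t^2=\prod_{s\le t}\frac{m_{s-1}!}{(m_{s-1}+k)!}.
$$

*It vanishes if $m_t>j$.*

*Proof.* The formula holds at $t=0$. At step $t$, put $m=m_{t-1}$. The projector $F_{t-1}$ treats all undiscarded indices alike, so it commutes with $\Sigma(\Lambda)$.

The product $S(\Lambda)S_{k(t-1)}$ consists of the permutations in $S_{kt}$ that send every fresh index into $\Lambda$. Each occurs $m!$ times, because the two subgroups intersect in the permutations of the kept particles.

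Any other $\pi\in S_{kt}$ sends a fresh index $l$ to a discarded index $i$. Proposition 1 gives $P_i^{t-1}R(\pi)\psi=R(\pi)\psi$, whereas $F_{t-1}P_i^{t-1}=0$. Such permutations contribute nothing, and

$$
\Sigma(\Lambda)F_{t-1}\Psi_{t-1}=m!\,F_{t-1}\Psi_t .
$$

The measurement turns $F_{t-1}$ into $F_t$, since $P_l^t\Psi_t=\Psi_t$ for $l>kt$. This proves the formula.

Finally, $F_t$ contains $N-kt+m_t$ factors $P_i^t$. Proposition 1(iii) gives the last claim. ∎

**Lemma B2 (A valid instrument).** *At each step there is a projector $Q\in\operatorname{End}(\mathcal C)\otimes\mathbb C[S(\Lambda)]$ that fixes the current branch and obeys $QJ^\dagger JQ=Q$.*

*Proof.* Let $I$ index the $m$ kept particles. Let $Y$ project $\mathcal C$ onto the span of $F_{t-1}R(\pi)\psi$ with $\pi\in S_{k(t-1)}$. It commutes with $R(g)$ for $g\in S(I)$. Hence $Q=Y\,\Sigma(I)/m!$ is a projector, and it fixes $F_{t-1}\Psi_{t-1}$.

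If $g\in S(\Lambda)\setminus S(I)$, then $g(l)=i\ne l$ for some fresh index $l$. For $\pi,\pi'\in S_{k(t-1)}$, the projector $\Phi_{ll}$ fixes $R(\pi)\psi$, and $\Phi_{li}$ fixes $R(g\pi')\psi$. By Proposition 1(ii), $\Phi_{ll}$ commutes with $F_{t-1}$. At finite $n$ one has $\|\Phi_{ll}\Phi_{li}\|=1/n$, so this product vanishes on $\mathcal H$. Therefore

$$
\langle R(\pi)\psi|F_{t-1}|R(g\pi')\psi\rangle=0,
$$

which means $YR(g)Y=0$. Using $\Sigma(\Lambda)^\dagger\Sigma(\Lambda)=(m+k)!\,\Sigma(\Lambda)$, we obtain

$$
QJ^\dagger JQ=Q\,\Sigma(\Lambda)\,Q/m!=Q\,\Sigma(I)\,Q/m!=Q .\qquad∎
$$

Thus $\{JQ,\,1-Q\}$ is an allowed instrument whose second outcome never occurs. On that outcome, and on outcomes with $m_t>j$, let the simulator discard everything and reject.

**Lemma B3 (Acceptance effect).** *The simulator accepts with effect $\sum_\pi c_\pi\pi$.*

*Proof.* For $\tau\in\{1,\dots,T\}^N$, put $F_\tau=\prod_i(P_i^{\tau_i-1}-P_i^{\tau_i})$ and $A_\tau=\Psi_T^\dagger\Pi F_\tau\Psi_T$. The $F_\tau$ sum to the identity, and $\Pi$ commutes with every $R(\pi)$. Hence

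$$
\frac1{N!}\sum_\tau A_\tau=\sum_\pi c_\pi\pi . \tag{B1}
$$

Call $\tau$ *causal* if $\tau_i\ge\lceil i/k\rceil$ for all $i$. The branches of the simulator are the causal sequences, so its effect is $\sum_{\tau\text{ causal}}w_T^2A_\tau$.

By covariance, $A_\tau$ depends only on the counts $d_t=|\{i:\tau_i=t\}|$. Proposition 1(ii) gives $F_\tau\psi=0$ for noncausal $\tau$. So $A_\tau=0$ unless some rearrangement of $\tau$ is causal.

For the remaining counts, put $m_t=m_{t-1}+k-d_t$. There are $\prod_t\binom{m_{t-1}+k}{d_t}$ causal sequences with these counts, and their total weight is

$$
w_T^2\prod_t\binom{m_{t-1}+k}{d_t}=\prod_t\frac{m_{t-1}!}{m_t!\,d_t!}=\prod_t\frac1{d_t!}.
$$

Equation (B1) contains $N!/\prod_td_t!$ sequences with the same counts, each of weight $1/N!$. The two sums agree. ∎

## Appendix C: The semidefinite program

We use Gram matrices and causality constraints, as in the semidefinite descriptions of query algorithms [16] and quantum combs [17].

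Move the record of an exchange test into its controller. Retain unwanted particles as long as there is room, and use controlled permutations to place the kept particles last. Exactly $m_t=\min(j,kt)$ particles are then kept after each step $t<T$. The first $t$ steps form an isometry

$$
V_t=\sum_{\pi\in S_{kt}}|h_\pi^t\rangle\otimes\pi .
$$

Put $G^t_{\pi\pi'}=\langle h^t_{\pi'}|h^t_\pi\rangle$. Define $\mathcal N_t(X)=\sum_{\pi,\pi'}G^t_{\pi\pi'}\,\pi X\pi'^{-1}$ on particles with state space $\mathbb C^N$, and set $\mathcal N_0=1$.

Let $\operatorname{Tr}'$ trace out the last $m_{t-1}+k$ particles. Step $t$ does not touch particles discarded earlier, so

$$
G^t\ge0,\qquad \operatorname{Tr}'\circ\,\mathcal N_t=\operatorname{Tr}'\circ\,(\mathcal N_{t-1}\otimes\mathrm{id}),\qquad 0\le G^{\rm acc}\le G^T . \tag{C1}
$$

Here $G^{\rm acc}$ is the Gram matrix of the accepting components, and the acceptance effect is $\sum_{\pi,\pi'}G^{\rm acc}_{\pi\pi'}\pi'^{-1}\pi$. These constraints do not involve $n$.

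Conversely, take matrices satisfying Eq. (C1) and choose Gram vectors for them in a common space. For $G^T$, use direct sums of Gram vectors for $G^{\rm acc}$ and $G^T-G^{\rm acc}$.

The maps $V_t$ and $V_{t-1}\otimes I$ are Stinespring dilations of the same channel into the previously discarded particles. Hence $V_t=L(V_{t-1}\otimes I)$ for a partial isometry $L$ on the controller and the present particles. This $L$ is unique if it is required to vanish off the minimal dilation space.

Both dilations intertwine changes of basis, so uniqueness makes $L$ invariant. By Schur–Weyl duality it belongs to $\operatorname{End}(\mathcal C)\otimes\mathbb C[S_{m_{t-1}+k}]$, which acts faithfully in dimension $N$. The instruments $\{L,\,1-L^\dagger L\}$, followed by a measurement of the final direct summand, form the required exchange test. Together with Theorem 1, this proves Corollary 2.

---

[1] A. Chen, Testing Slater determinants with limited quantum memory, Research Square preprint (2026), doi:10.21203/rs.3.rs-11860211/v1.

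[2] M. Yaghubi Rad *et al.*, Testing quantum Gaussianity with constant sample complexity (2026), arXiv:2609.40270.

[3] S. Arunachalam and L. Schatzki, Optimal stabilizer testing and learning with limited quantum memory (2026), arXiv:2607.02444.

[4] S. Chen, W. Gong, and Q. Ye, Optimal tradeoffs for estimating Pauli observables (2024), arXiv:2404.19105.

[5] W. Gong, J. Haferkamp, Q. Ye, and Z. Zhang, On the sample complexity of purity and inner product estimation (2024), arXiv:2410.12712.

[6] Q. Ye, Z. Liu, and D.-L. Deng, Exponential advantage from one more replica in estimating nonlinear properties of quantum states (2025), arXiv:2509.24000.

[7] J. Nöller, V. T. Tran, M. Gachechiladze, and R. Kueng, An infinite hierarchy of multi-copy quantum learning tasks (2025), arXiv:2510.08070.

[8] An exponential memory hierarchy in quantum learning: Causal limits on qubit reuse, arXiv:2612.48722.

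[9] A. W. Harrow and A. Montanaro, Testing product states, quantum Merlin-Arthur games and tensor optimization, J. ACM **60**, 3 (2013).

[10] T.-A. Ohst, S. Zhang, H. C. Nguyen, M. Plávala, and M. T. Quintino, Characterising memory in quantum channel discrimination via constrained separability problems (2024), arXiv:2411.08110.

[11] A. W. Harrow, Approximate orthogonality of permutation operators, with application to quantum information (2023), arXiv:2309.00715.

[12] S. Heinrich, Ultraproducts in Banach space theory, J. Reine Angew. Math. **313**, 72 (1980).

[13] F. Ma and H.-Y. Huang, How to construct random unitaries (2024), arXiv:2410.10116.

[14] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995).

[15] B. M. Terhal and P. Horodecki, Schmidt number for density matrices, Phys. Rev. A **61**, 040301(R) (2000).

[16] H. Barnum, M. Saks, and M. Szegedy, Quantum query complexity and semi-definite programming, in *18th IEEE Conference on Computational Complexity* (2003), p. 179.

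[17] G. Chiribella, G. M. D'Ariano, and P. Perinotti, Theoretical framework for quantum networks, Phys. Rev. A **80**, 022339 (2009).
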